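# Sharp Price Distortion Bounds for Stochastic Electricity Market Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far day-ahead prices can lie from expected real-time prices in the clearing formulation of Zavala, Kim, Anitescu, and Birge (2015), which has finitely many scenarios and a lossless DC network. We construct a polytope such that every market has optimal prices whose distortion lies in it, and each of its points is the only possible distortion in some market. Here we assume that every line can carry flow; if phase angles are penalized, the second claim uses scenario-dependent angle limits.

For $K$ players at one node with symmetric incremental bids $\Delta_k$, selecting among the optimal prices improves the known bound $\min_k\Delta_k$ to the sharp value $\min\{\min_k\Delta_k,\ (K-2)/\sum_k\Delta_k^{-1}\}$. On any network, zero flow and angle penalties achieve this value, and no other choice of these penalties does better. This disproves the network bound of the 2015 preprint, which vanishes with the penalties. Sharp nodal bounds can be computed in polynomial time on radial networks without angle penalties, and are NP-hard to compute on meshed networks.

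## 1. Introduction

Electricity is traded a day ahead and again in real time. A predictable gap between the two prices transfers money between buyers and sellers and changes their incentive to trade early. An independent system operator (ISO) therefore wants each day-ahead price to be close to the expected real-time price at the same node. The difference is called the *price distortion*.

Stochastic clearing optimizes both settlements together and limits this distortion. The ISO still has to choose penalty parameters, and it often has to choose among many optimal dual solutions. We ask how small a distortion it can guarantee by making these choices well.

### 1.1. Previous Work

Kaye et al. (1990) make the case for setting forward prices to expected spot prices. Pritchard et al. (2010) clear the market by a stochastic program with bids for real-time corrections and establish revenue adequacy in expectation. Morales et al. (2012) obtain revenue adequacy and cost recovery in expectation for energy and reserves. These works do not bound the distortion.

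Zavala et al. (2015) is the closest work, and we use its model. They show that the distortion at a player's node is bounded by that player's incremental bids. Their main network result, Theorem 6, also asserts a bound at every node that tends to zero with the flow and angle penalties. They do not study sharpness. Our comments and theorem numbers refer to the October 2015 preprint; we have not checked the 2017 journal version.

Later work changes the formulation or the payments. Bjørndal et al. (2016) study the efficiency gained by relaxing day-ahead flow and balance constraints. Zakeri et al. (2019) remove those constraints and obtain revenue adequacy in each scenario, and Cory-Wright et al. (2018) derive further payment mechanisms. Ariyarathne and Gangammanavar (2023) reformulate nonanticipativity to obtain a mechanism with cost recovery and bounded distortion in each scenario. To our knowledge, the best possible bound for a balanced day-ahead market has not been determined, even at a single node.

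We use two ideas from other areas. The counting argument of Lemma 4 is related to inequalities for quantiles of sums (Embrechts et al. 2018). The polyhedral description of strongly connected orientations is Frank's (1980) application of the theorem of Edmonds and Giles (1977).

### 1.2. Contributions of This Work

Our main result, Theorem 3, identifies the smallest set of distortion vectors that can be guaranteed, provided every penalized line can carry flow. Reaching this set requires no change to the dispatch or the day-ahead prices. When angles are penalized, minimality is proved over markets whose angle limits may depend on the scenario.

We compute this set in closed form at a single node (Theorem 1). On any network, we bound the worst-case distortion from both sides and show that zero network penalties minimize it (Theorem 2). With at least three players the minimum is positive, so the vanishing bound in Theorem 6 of Zavala et al. cannot hold.

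When every line can carry flow, we derive cut inequalities for the set. They are exact on radial networks without angle penalties (Theorem 4). On meshed networks, finding the sharp bound at one node is NP-hard (Theorem 5). Finally, we show that the guarantee does not deteriorate when trading stages are added (Theorem 6).

Sections 2 and 3 give the setting and the formulation, and Section 4 defines the metrics. Section 5 contains the results. Section 6 presents two examples, including an explicit counterexample to the earlier bound, and Section 7 concludes.

## 2. Market Setting

The network is connected, with nodes $\mathcal N$, lines $\mathcal L$, and a diagonal matrix $B$ of positive susceptances. Let $(C\theta)_\ell=\theta_{rec(\ell)}-\theta_{snd(\ell)}$. Angles $\theta$ produce flows $BC\theta$, and $L=C^\top BC$ is the Laplacian.

The set $\mathcal K$ of $K$ players contains at least one supplier and one consumer. Player $k$ is located at node $n(k)$ and injects $x_k$, so consumption is negative. Let $(Sx)_n=\sum_{k:n(k)=n}x_k$. A schedule $z=(x,\theta)$ is *balanced* if
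$$Az:=Sx+L\theta=0 .$$
We write $V=\ker A$. A vector $x$ extends to an element of $V$ exactly when $\sum_kx_k=0$. The map
$$A^\top M=\big((M_{n(k)})_{k\in\mathcal K},\ LM\big)$$
is injective, because $LM=0$ forces $M$ to be constant.

Let $\mathcal E$ be the disjoint union of $\mathcal K$, $\mathcal L$, and $\mathcal N$. For $e\in\mathcal E$, let $r_e\cdot z$ be the corresponding injection, flow, or angle. A real-time correction $u=(u^x,u^\theta)$ costs
$$\rho(u)=\sum_{e\in\mathcal E}\big[a_e(r_e\cdot u)_++b_e(r_e\cdot u)_-\big].\tag{1}$$
The coefficients $a_e$ and $b_e$ are the parameters $\Delta\alpha^+$ and $\Delta\alpha^-$ of Zavala et al. For players they are the *incremental bids* and are positive. For lines and nodes they are the *network penalties* and are nonnegative. We put $w_e=a_e+b_e$ and call $e$ *penalized* if $w_e>0$. The sum of the line and node terms of (1) is denoted by $\rho^0(u^\theta)$.

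For $q\in[0,1]^{\mathcal E}$, let $s(q)=\sum_e(w_eq_e-b_e)r_e$. Then
$$\partial\rho(u)=\{s(q):\ q\in[0,1]^{\mathcal E},\ q_e=1\text{ if }r_e\cdot u>0,\ q_e=0\text{ if }r_e\cdot u<0\}.\tag{2}$$

The network, the players, and $\rho$ form a *design*. A *market* for that design specifies the following:

- finitely many scenarios $\omega$ with probabilities $p(\omega)>0$;
- day-ahead bids $\alpha_k\ge b_k$, so that all real-time bids are nonnegative;
- real-time capacities for players and lines, and lower and upper limits for angles.

The capacities and limits define a polytope $\mathcal Z(\omega)$ of real-time schedules, which we assume meets $V$. We allow angle limits to depend on $\omega$. We call them *fixed* if they do not, as in Zavala et al.

## 3. Clearing Formulation

Let $Z(\omega)=(X(\omega),\Theta(\omega))$ be the real-time schedule and $U(\omega)=Z(\omega)-z$ the correction. By Theorem 1 of Zavala et al., their formulation can be written as
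$$
\begin{aligned}
\min_{z,Z(\cdot)}\quad&\mathbb E[\alpha\cdot X(\omega)+\rho(U(\omega))]\\
\text{s.t.}\quad&Az=0&&(\pi)\\
&AU(\omega)=0&&(p(\omega)\Pi(\omega))\\
&Z(\omega)\in\mathcal Z(\omega).
\end{aligned}\tag{3}
$$
This is equivalent to a feasible linear program with a finite value. Its optimal multipliers $(\pi,\Pi)$ are the *optimal prices*, and their *distortion* is
$$M=\pi-\mathbb E[\Pi(\omega)].$$

**Lemma 1.** *A feasible dispatch $(z,Z)$ and prices $(\pi,\Pi)$ are both optimal if and only if there are $\sigma(\omega)\in\partial\rho(U(\omega))$ such that*
$$A^\top\Pi(\omega)-\sigma(\omega)-(\alpha,0)\in N_{\mathcal Z(\omega)}(Z(\omega))\quad\text{for all }\omega,\tag{4}$$
$$\mathbb E[\sigma]+A^\top M=0,\tag{5}$$
*where $N$ denotes the normal cone. This holds for arbitrary polyhedra $\mathcal Z(\omega)$ and any $\alpha$.*

*Proof.* By linear programming duality, the pair is optimal exactly when $(z,Z)$ minimizes the partial Lagrange function
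$$\mathbb E[\alpha\cdot X+\rho(Z-z)-\Pi\cdot A(Z-z)]-\pi\cdot Az$$
subject to $Z(\omega)\in\mathcal Z(\omega)$. The sum and chain rules for polyhedral functions give (4) and (5) as the components of the stationarity condition in $Z(\omega)$ and $z$. ∎

In particular, any optimal prices can be paired with any optimal dispatch. Write $\sigma(\omega)=s(q(\omega))$ as in (2). The player components of (5) then read
$$\mathbb E[q_k]=\tau_k(M_{n(k)}),\qquad\text{where }\tau_k(\mu):=\frac{b_k-\mu}{w_k}.\tag{6}$$
The inequalities $0\le q_k\le1$ give the known bounds $-a_k\le M_{n(k)}\le b_k$.

To improve on these bounds, we use a freedom in the real-time prices.

**Lemma 2.** *Let $(\pi,\Pi)$ be optimal and let $\sigma$ be as in Lemma 1. If $\sigma(\omega)+A^\top\delta(\omega)\in\partial\rho(U(\omega))$ for all $\omega$, then $(\pi,\Pi+\delta)$ is optimal.*

*Proof.* Replace $\sigma$ by $\sigma+A^\top\delta$ and $\Pi$ by $\Pi+\delta$. Then $M$ becomes $M-\mathbb E[\delta]$, and the left sides of (4) and (5) are unchanged. ∎

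For sharpness, we need to build markets with prescribed corrections.

**Lemma 3.** *On a finite scenario set, let $U(\omega)\in V$, $\sigma(\omega)\in\partial\rho(U(\omega))$, and $M$ satisfy (5). Then some market has an optimal dispatch with corrections $U$ and optimal prices with distortion $M$. If $\sum_n\sigma^\theta_n(\omega)=0$ for all $\omega$, its angle limits can be fixed.*

*Proof.* Choose $z\in V$ with $x_k>0$ for suppliers and $x_k<0$ for consumers. Scale it so that the injections of every $Z(\omega)=z+U(\omega)$ have these signs too. Give player $k$ the capacity $|X_k(\omega)|$, and make the line limits slack.

If every $\sigma^\theta(\omega)$ sums to zero, choose fixed slack angle limits and solve $L\Pi(\omega)=\sigma^\theta(\omega)$. Otherwise, set both angle limits to $\Theta(\omega)$ and take $\Pi=0$. In either case the angle components of (4) hold.

For suppliers, put $\alpha_k=b_k$ and add one large constant to all real-time prices, so that $\Pi_{n(k)}-\sigma_k-\alpha_k\ge0$ in every scenario. This does not change $L\Pi$. For consumers, take $\alpha_k\ge b_k$ large enough that $\Pi_{n(k)}-\sigma_k-\alpha_k\le0$ in every scenario.

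Supplier injections are at their upper bounds and consumer injections at their lower bounds, so (4) holds. Set $\pi=M+\mathbb E[\Pi]$ and apply Lemma 1. ∎

## 4. Performance Metrics for Price Consistency

Optimal prices need not be unique. We therefore distinguish the distortions that a solver may return from those that the ISO cannot avoid.

**Definition 1 (Guarantee).** A set $Q\subseteq\mathbb R^{\mathcal N}$ is a *guarantee* for a design if every market has optimal prices with $M\in Q$. The *sharp bound at node $n$* is the least $c$ such that $\{M:M_n\le c\}$ is a guarantee.

**Definition 2 (Unavoidable Distortion).** The *unavoidable distortion* of a design is
$$\mathcal M^\star=\sup_{\text{markets}}\ \min_{\text{optimal prices}}\ \max_{n\in\mathcal N}|M_n|.$$

The inner minimum takes one additional linear program over the optimal dual face. The results of Zavala et al. on expected uplift and revenue adequacy (their Theorems 5 and 9) apply to any optimal prices, so this selection forfeits neither property.

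## 5. Properties of the Price Distortion

We first solve the single-node case and then turn to networks and to multiple stages.

### 5.1. No Network Constraints

Define
$$
\beta^+=\min\Big\{\min_ka_k,\ \frac{\sum_ka_k/w_k-1}{\sum_k1/w_k}\Big\},\qquad
\beta^-=\min\Big\{\min_kb_k,\ \frac{\sum_kb_k/w_k-1}{\sum_k1/w_k}\Big\},
$$
and let $\beta=\max\{\beta^+,\beta^-\}$. Also let
$$H=\Big\{q\in[0,1]^{\mathcal K}:\ 1\le\sum_kq_k\le K-1\Big\}.$$
A vertex of $H$ has at most one fractional coordinate. If it had one, a sum constraint would be tight, which would make that coordinate an integer. Thus $H$ is the convex hull of the nonconstant $0/1$ vectors. Substitution gives
$$\tau(\mu):=(\tau_k(\mu))_k\in H\iff-\beta^+\le\mu\le\beta^-.\tag{7}$$

**Lemma 4.** *On any network, every market has optimal prices with $(\tau_k(M_{n(k)}))_k\in H$. If some optimal dispatch has $U^x(\omega)\ne0$ for all $\omega$, then all optimal prices have this property.*

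*Proof.* Take any optimal dispatch and prices, and consider the player components $q_k(\omega)$. If $U^x(\omega)\neq0$, it has a positive and a negative entry, because its entries sum to zero. By (2), one $q_k(\omega)$ is $1$ and another is $0$. Hence $(q_k(\omega))_k\in H$.

If $U^x(\omega)=0$, then (2) allows any $q_k\in[0,1]$. Since $A^\top\mathbf 1=(\mathbf 1,0)$, the shift $\delta(\omega)=c\mathbf 1$ adds $c/w_k$ to each $q_k$ and leaves the other components of $\sigma(\omega)$ unchanged. If $\sum_kq_k<1$, choose $c>0$ to make the sum $1$. The entries remain nonnegative and so are at most $1$. If $\sum_k(1-q_k)<1$, choose $c<0$ in the same way.

By Lemma 2 the shifted prices are optimal. Now $(q_k(\omega))_k\in H$ in every scenario, and (6) gives the result. ∎

**Theorem 1.** *Consider a single node with no angle penalty.*

1. *Every market has optimal prices with $-\beta^+\le M\le\beta^-$. All optimal prices satisfy these bounds if some optimal dispatch corrects an injection in every scenario.*
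2. *For each $\mu\in[-\beta^+,\beta^-]$, there is a market in which all optimal prices have $M=\mu$.*

*Proof.* Part 1 follows from Lemma 4 and (7). In particular, the interval is nonempty.

For part 2, by (7) there is a random nonconstant $0/1$ vector $\xi(\omega)$ with mean $\tau(\mu)$. Put
$$y_k(\omega)=\xi_k(\omega)-\frac1K\sum_{k'}\xi_{k'}(\omega).\tag{8}$$
The entries of $y$ sum to zero. They are positive where $\xi_k=1$ and negative where $\xi_k=0$. The corrections $U=(y,0)$ therefore force $q_k=\xi_k$, and (5) holds with $M=\mu$. Lemma 3 gives a market in which these corrections are optimal. By (6), all its optimal prices have $M=\mu$. ∎

**Corollary 1.** *In the setting of Theorem 1, if $a_k=b_k=\Delta_k$ for all $k$, then*
$$\mathcal M^\star=\beta=\min\Big\{\min_k\Delta_k,\ \frac{K-2}{\sum_k1/\Delta_k}\Big\}.$$

*Proof.* Substitute $w_k=2\Delta_k$ in $\beta^\pm$ and apply Theorem 1. ∎

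For equal bids, the earlier bound $\Delta$ becomes $(1-2/K)\Delta$. Two players with symmetric bids always admit exactly consistent prices. For $K\ge3$ and any bids we have $\beta>0$, because the two fractions defining $\beta^\pm$ sum to $(K-2)/\sum_kw_k^{-1}$.

### 5.2. Network Constraints

We begin with explicit bounds. Let $\mathbf 1_n$ be the unit vector of node $n$. For nodes $n,n'$, let $\phi$ solve $L\phi=\mathbf 1_n-\mathbf 1_{n'}$. Then $h^{nn'}=BC\phi$ is the vector of power transfer distribution factors, and $R_{nn'}=\phi_n-\phi_{n'}$ is the effective resistance. The flow $h^{nn'}$ is acyclic and has unit value, so $|h_\ell^{nn'}|\le1$. With $\varepsilon_e=\max\{a_e,b_e\}$, define
$$\eta=\max_{n,n'}\Big\{\sum_{\ell\in\mathcal L}\varepsilon_\ell|h^{nn'}_\ell|+\frac{R_{nn'}}2\sum_{\nu\in\mathcal N}\varepsilon_\nu\Big\}.$$

**Theorem 2.** *The following hold for every design.*

1. *All optimal prices satisfy $|M_n-M_{n'}|\le\eta$ for all $n,n'$.*
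2. *Every market has optimal prices with $-\beta^+-\eta\le M_n\le\beta^-+\eta$ for all $n$.*
3. *There is a market in which all optimal prices have $\max_nM_n\ge\beta^-$, and one in which all have $\min_nM_n\le-\beta^+$. Both have fixed angle limits.*

*Consequently, $\beta\le\mathcal M^\star\le\beta+\eta$.*

*Proof.* *Part 1.* The angle components of (5) give $-LM=C^\top Bs^f+s^\theta$ for vectors with $|s^f_\ell|\le\varepsilon_\ell$ and $|s^\theta_\nu|\le\varepsilon_\nu$. By the maximum principle, $\phi_{n'}\le\phi_\nu\le\phi_n$. We may thus add a constant to $\phi$ so that $|\phi_\nu|\le R_{nn'}/2$ for all $\nu$. The claim follows from
$$M_n-M_{n'}=\phi\cdot LM=-h^{nn'}\cdot s^f-\phi\cdot s^\theta.\tag{9}$$

*Part 2.* Take the prices of Lemma 4 and let $\mu=\min_kM_{n(k)}$. Each $\tau_k$ is decreasing, so $\tau_k(\mu)\ge0$ for all $k$ and $\sum_k\tau_k(\mu)\ge1$. This means that $\mu\le\beta^-$. Likewise $\max_kM_{n(k)}\ge-\beta^+$. Now apply part 1.

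*Part 3.* Let $\xi$ be a random nonconstant $0/1$ vector with mean $\tau(\beta^-)$, and define $y$ by (8). Consider the auxiliary instance of (3) with $\alpha=0$ and $\mathcal Z(\omega)=\{y(\omega)\}\times\mathbb R^{\mathcal N}$. It is feasible and bounded below, so it has an optimal solution and optimal multipliers. Lemma 1 supplies $\sigma$ satisfying (5). By (4), $\sigma^\theta(\omega)=L\Pi(\omega)$, which sums to zero.

Lemma 3 now gives a market with fixed angle limits in which the same corrections are optimal. These have the form $U^x(\omega)=y(\omega)-x$, where $x$ is deterministic and $\sum_kx_k=0$. Choose $k$ with $x_k\ge0$. Then $U_k^x<0$ whenever $\xi_k=0$, so $q_k\le\xi_k$. For any optimal prices of this market, (6) gives
$$\tau_k(M_{n(k)})\le\mathbb E[\xi_k]=\tau_k(\beta^-).$$
Thus $M_{n(k)}\ge\beta^-$.

For the second market, take $\xi$ with mean $\tau(-\beta^+)$ and choose $k$ with $x_k\le0$. Then $q_k\ge\xi_k$, which gives $M_{n(k)}\le-\beta^+$. ∎

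**Corollary 2.** *For any network and incremental bids, the minimum of $\mathcal M^\star$ over all network penalties is $\beta$. It is attained when they are all zero.*

*Proof.* The constant $\beta$ does not depend on these penalties, and $\eta=0$ when they vanish. ∎

Small network penalties therefore make the distortion nearly uniform across nodes, while the players' bids govern its level.

We now determine the smallest guarantee. A line is *idle* if its flow is zero in every balanced schedule. A point $v\in V$ is *regular* if $r_e\cdot v\neq0$ for every penalized $e$. No injection or angle vanishes identically on $V$. Hence regular points are dense in $V$ when no penalized line is idle. Let
$$\Gamma=\operatorname{conv}\{\nabla\rho(v):v\in V\text{ regular}\},$$
$$P=\{M:-A^\top M\in\partial\rho(0)\},\qquad P^\star=\{M:-A^\top M\in\Gamma\}.$$
There are finitely many such gradients, and $A^\top$ is injective. Thus $P^\star\subseteq P$ are polytopes that depend only on the design.

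**Theorem 3.** *Assume that no penalized line is idle.*

1. *The distortions of all optimal prices of all markets form exactly the set $P$.*
2. *For any optimal prices $(\pi,\Pi)$ of any market, there is $\Pi'$ such that $(\pi,\Pi')$ is optimal and has distortion in $P^\star$.*
3. *For each $M\in P^\star$, there is a market in which all optimal prices have distortion $M$. If angles are not penalized, its angle limits can be fixed.*

*Thus a set is a guarantee if and only if it contains $P^\star$. The sharp bound at node $n$ is $\max_{M\in P^\star}M_n$, and $\mathcal M^\star=\max_{M\in P^\star}\|M\|_\infty$.*

*Proof.* *Part 1.* By (2), $\partial\rho(u)\subseteq\partial\rho(0)$, so (5) gives $M\in P$. Conversely, for $M\in P$ apply Lemma 3 with one scenario, $U=0$, and $\sigma=-A^\top M$.

*Part 2.* Let $\Gamma_0$ be the finite set of gradients at regular points. The function $\rho$ is convex and positively homogeneous. Each $\gamma\in\Gamma_0$ therefore satisfies $\gamma\cdot u\le\rho(u)$ for all $u$, with equality at any point where it is the gradient. By density and continuity,
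$$\rho(v)=\max_{\gamma\in\Gamma_0}\gamma\cdot v\qquad\text{for all }v\in V.\tag{10}$$

Fix an optimal dispatch and a scenario, and put $u=U(\omega)\in V$. As a linear functional on $V$, the vector $\sigma(\omega)$ of Lemma 1 is a subgradient of (10) at $u$. The subdifferential of a finite maximum of linear functions is the convex hull of the active ones. So $\sigma(\omega)$ agrees on $V$ with a convex combination $\bar\gamma(\omega)$ of vectors $\gamma\in\Gamma_0$ satisfying $\gamma\cdot u=\rho(u)$.

Each such $\gamma$ is a subgradient on the whole space, since for every $u'$,
$$\rho(u')\ge\gamma\cdot u'=\rho(u)+\gamma\cdot(u'-u).$$
Hence $\bar\gamma(\omega)\in\partial\rho(u)\cap\Gamma$. The difference $\bar\gamma(\omega)-\sigma(\omega)$ is orthogonal to $V=\ker A$, so it equals $A^\top\delta(\omega)$ for some $\delta(\omega)$.

By Lemma 2, $(\pi,\Pi+\delta)$ is optimal. Its distortion $M'$ satisfies $-A^\top M'=\mathbb E[\bar\gamma]\in\Gamma$.

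*Part 3.* Write $-A^\top M=\sum_\omega p(\omega)\nabla\rho(v_\omega)$ as a convex combination with positive weights and regular points $v_\omega$. Apply Lemma 3 with $U(\omega)=v_\omega$. If angles are not penalized, $\sigma^\theta(\omega)$ lies in the range of $C^\top$ and sums to zero, so the limits can be fixed.

Now pair any optimal prices of this market, with distortion $M'$, with the dispatch just constructed. Differentiability forces $\sigma(\omega)=\nabla\rho(v_\omega)$. By (5), $A^\top M'=A^\top M$, and so $M'=M$. ∎

### 5.3. Radial and Meshed Networks

We next describe $P^\star$ by inequalities. Add a vertex $o$ to the network. Regard player $k$ as an arc from $o$ to $n(k)$, and line $\ell$ as an arc from $snd(\ell)$ to $rec(\ell)$. The injections and flows of a balanced schedule form a circulation in this digraph.

For each nonempty proper subset $Y$ of $\mathcal N\cup\{o\}$, consider the *cut inequality*
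$$\sum_{e\text{ leaving }Y}q_e+\sum_{e\text{ entering }Y}(1-q_e)\ge1.\tag{11}$$
Let $P^{cut}$ be the set of $M$ such that $-A^\top M=s(q)$ for some $q\in[0,1]^{\mathcal E}$ satisfying all the inequalities (11).

**Theorem 4.** *Assume that no line is idle. Then $P^\star\subseteq P^{cut}\subseteq P$, and for rational data a linear function can be maximized over $P^{cut}$ in polynomial time. If the network is a tree and angles are not penalized, then $P^\star=P^{cut}$.*

*Proof.* The inclusion in $P$ follows from (2).

A regular point can be perturbed within $V$, without changing its gradient, to a point $v$ at which every $r_e\cdot v$ is nonzero. Let $q$ be the indicator of the positive values, so that $\nabla\rho(v)=s(q)$. A nowhere-zero circulation in a connected graph sends positive flow out of every nonempty proper vertex set. Hence $q$ satisfies (11). Taking convex combinations gives $P^\star\subseteq P^{cut}$.

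Give each arc the capacity $q_e$ and add a reverse arc of capacity $1-q_e$. Then (11) says that every directed cut has capacity at least $1$. A minimum cut computation separates these inequalities, so the ellipsoid method runs in polynomial time (Grötschel et al. 1981).

For the last claim we use the following case of the theorem of Edmonds and Giles (1977).

> Let $f$ be an integer-valued function on the nonempty proper vertex subsets of a digraph. Suppose that $f(Y)+f(Y')\ge f(Y\cap Y')+f(Y\cup Y')$ whenever all four sets are nonempty and proper. Then the system $0\le q\le1$, $\ \sum_{e\text{ entering }Y}q_e-\sum_{e\text{ leaving }Y}q_e\le f(Y)$ for all such $Y$, defines a polytope with integral vertices.

The system (11) has this form, with $f(Y)$ equal to the number of arcs entering $Y$ minus one, which is submodular. So the arc components of any feasible $q$ are a convex combination of $0/1$ solutions of (11). The node components do not affect $s(q)$, since angles are not penalized.

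Take one such $0/1$ solution and reverse the arcs with $q_e=0$. By (11), the resulting digraph is strongly connected, so each arc lies on a directed cycle. Summing these cycles gives a circulation of the original digraph that is positive where $q_e=1$ and negative where $q_e=0$. On a tree, every vector of line flows equals $BC\theta$ for some $\theta$. The circulation therefore comes from a regular point with gradient $s(q)$. Since $s$ is affine, $P^{cut}\subseteq P^\star$. ∎

In the tree case, if every line is penalized, the variables $q$ can be eliminated. The map $C^\top$ is injective, so with $M_o=0$ the equation $-A^\top M=s(q)$ becomes
$$q_e=\frac{b_e-M_{head(e)}+M_{tail(e)}}{w_e}.\tag{12}$$
Substituting (12) in (11) and in $0\le q\le1$ describes $P^\star$ explicitly.

For meshed networks we need a sufficient condition for membership. Call a node *active* if it has a player and *passive* otherwise. For an active node $n$, define $H_n$ as we defined $H$, using only the players at $n$.

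**Lemma 5.** *Suppose that $(\tau_k(M_n))_{k:n(k)=n}\in H_n$ at every active node. Suppose also that $-LM=\mathbb E[\nabla\rho^0(\theta)]$, where $\theta$ is a finitely supported random vector whose penalized flows and angles are nonzero and which satisfies $(L\theta)_n=0$ at passive nodes. Then $M\in P^\star$.*

*Proof.* At each active node, independently of $\theta$, draw a nonconstant $0/1$ vector with mean $(\tau_k(M_n))_k$. Choose injections that are positive on its ones and negative on its zeros. Both signs occur, so their sum can be made equal to $-(L\theta)_n$. Then $(x,\theta)\in V$ is regular and $\mathbb E[\nabla\rho(x,\theta)]=-A^\top M$. ∎

**Theorem 5.**

1. *Computing the sharp bound at a given node is NP-hard, even with symmetric coefficients, no angle penalties, and no idle penalized line.*
2. *If the incremental bids are symmetric and every node has at least $\kappa\ge2$ players, then $(1-2/\kappa)P\subseteq P^\star\subseteq P$.*

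*Proof.* *Part 1.* Let $D$ be a digraph with $m\ge1$ arcs and no loops or isolated vertices. Let $\lambda$ be the largest number of arcs in an acyclic subgraph. Computing $\lambda$ is equivalent to the feedback arc set problem and is NP-hard (Karp 1972).

*The design.* The active nodes are the vertices of $D$ and a new node $0$. Each has three players with $a_k=b_k=3(m+1)$, including a supplier and a consumer. Node $0$ has a fourth player with $a_k=b_k=1$. Join $0$ to each vertex of $D$ by a line whose susceptance is the total degree of that vertex.

Add passive nodes $c^+$ and $c^-$. For each arc $t=(u,v)$ and each sign $\pm$, add passive nodes $u_t^\pm,v_t^\pm$ and five lines of unit susceptance:
$$\{u,u_t^\pm\},\quad\{u_t^\pm,c^\pm\},\quad\{v,v_t^\pm\},\quad\{v_t^\pm,c^\mp\},\quad\{u_t^\pm,v_t^\pm\}.$$
Penalize only the lines $\ell_t$ from $u_t^+$ to $v_t^+$, with $a=b=1$.

*Flows on the penalized lines.* Suppose that $L\theta$ vanishes at the passive nodes. Such a $\theta$ is determined by its values at the active nodes, which are arbitrary. Exchanging the superscripts $+$ and $-$ is a symmetry of the network that fixes the active nodes. Hence $\theta_{c^+}=\theta_{c^-}$. The balance equations at $u_t^+$ and $v_t^+$ are
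$$3\theta_{u_t^+}=\theta_u+\theta_{c^+}+\theta_{v_t^+},\qquad3\theta_{v_t^+}=\theta_v+\theta_{c^-}+\theta_{u_t^+}.$$
Subtracting them shows that the flow on $\ell_t$ is $(\theta_v-\theta_u)/4$. In particular, $\ell_t$ is not idle.

*The distortion at $c^+$.* Define $\phi$ as follows.

| Node | $0$ | vertices of $D$ | $u_t^-,\ v_t^+,\ c^-$ | $u_t^+,\ v_t^-$ | $c^+$ |
|---|---|---|---|---|---|
| $\phi$ | $0$ | $6$ | $8$ | $10$ | $16$ |

Direct substitution gives $L\phi=12m(\mathbf 1_{c^+}-\mathbf 1_0)$. If $-LM=\sum_ts_t(\mathbf 1_{v_t^+}-\mathbf 1_{u_t^+})$, taking the inner product with $\phi$ yields
$$M_{c^+}=M_0+\frac1{6m}\sum_ts_t.\tag{13}$$

*Upper bound.* For $M\in P^\star$, we may take $s_t=\mathbb E[\operatorname{sign}(\theta_v-\theta_u)]$ for a random regular point $(x,\theta)$. The arcs with $\theta_v>\theta_u$ form an acyclic subgraph, so $\sum_ts_t\le2\lambda-m$. The fourth player gives $M_0\le1$. Hence
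$$M_{c^+}\le1+\frac{2\lambda-m}{6m}.\tag{14}$$

*Attainment.* Choose angles that increase strictly along a topological order of a largest spanning acyclic subgraph of $D$. Set $\theta_0=0$ and extend $\theta$ so that $L\theta$ vanishes at passive nodes. Define $M$ by $M_0=1$ and $-LM=\nabla\rho^0(\theta)$, which is solvable because the right side sums to zero. By (13), equality holds in (14).

The identity (9) and $|h_\ell^{n0}|\le1$ give $|M_n|\le m+1$ at all nodes. Each player with bid $3(m+1)$ therefore has $\tau_k(M_{n(k)})\in[1/3,2/3]$. The fourth player has $\tau_k(M_0)=0$. Lemma 5 gives $M\in P^\star$. By Theorem 3, the right side of (14) is the sharp bound at $c^+$, and it determines $\lambda$.

*Part 2.* Every node is active, so no line is idle. Let $M\in(1-2/\kappa)P$. Then $|M_{n(k)}|\le(1-2/\kappa)a_k$, so $\tau_k(M_{n(k)})\in[1/\kappa,1-1/\kappa]$. This gives the first hypothesis of Lemma 5.

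Since $P$ is convex and contains $0$, we have $M\in P$ and thus $-LM\in\partial\rho^0(0)$. As in (10), $\rho^0$ is the maximum of the linear functions given by its gradients at points with nonzero penalized flows and angles. So $\partial\rho^0(0)$ is the convex hull of those gradients, which gives the second hypothesis. ∎

Under the assumptions of part 2, a linear program over $P$ approximates every sharp nodal bound within the factor $1-2/\kappa$.

### 5.4. Multiple Stages

Zavala et al. list multistage models as future work. Consider a finite scenario tree with stages $t=0,\dots,T$ and a single root. The schedule $z_t=(x_t,\theta_t)$ depends on the information at stage $t$, and $z_{-1}=0$. Let each $\rho_t$ have the form (1), and consider
$$\min\ \mathbb E\Big[\alpha\cdot x_T+\sum_{t=1}^T\rho_t(z_t-z_{t-1})\Big]\quad\text{s.t.}\quad A(z_t-z_{t-1})=0\ \ (0\le t\le T),\quad z_T\in\mathcal Z(\omega).$$
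The price $\pi_t$ is the multiplier of the stage-$t$ balance, scaled by probability as in (3). Let $P_t^\star$ be the polytope of Theorem 3 for $\rho_t$.

**Theorem 6.** *If no idle line is penalized at any stage, there are optimal prices such that $\pi_0-\mathbb E[\pi_t]\in P_t^\star$ for all $t=1,\dots,T$ simultaneously.*

*Proof.* As in Lemma 1, optimality is equivalent to stationarity for some adapted $\sigma_t\in\partial\rho_t(z_t-z_{t-1})$, $t\geq1$. Put $\sigma_0=0$ and $\Lambda_t=A^\top\pi_t-\sigma_t$. The stationarity conditions are
$$\Lambda_t=\mathbb E_t[\Lambda_{t+1}]\quad(t<T),\qquad\Lambda_T-(\alpha,0)\in N_{\mathcal Z(\omega)}(z_T),$$
where $\mathbb E_t$ is the conditional expectation at stage $t$.

At each tree node of stage $t\ge1$, the proof of Theorem 3(2) gives $\delta_t$ such that $\sigma_t+A^\top\delta_t$ is still a subgradient and lies in the set $\Gamma_t$ associated with $\rho_t$. Replace $\sigma_t$ by this vector and $\pi_t$ by $\pi_t+\delta_t$. No $\Lambda_t$ changes, so the new prices are optimal. Finally, $\Lambda_0=\mathbb E[\Lambda_t]$ gives
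$$-A^\top(\pi_0-\mathbb E[\pi_t])=\mathbb E[\sigma_t]\in\Gamma_t.\qquad∎$$

The guarantee for the day-ahead premium over real time thus depends only on the last stage's correction costs, whatever the number of intermediate stages.

## 6. Case Studies

### 6.1. System I

We give a counterexample to Theorem 6 of Zavala et al. A line of unit susceptance runs from node 1, which has two suppliers, to node 2, which has one consumer. All incremental bids equal $1$, and all network penalties equal $\varepsilon\in(0,1/6)$. The day-ahead bids are $1$ for the suppliers and $10$ for the consumer. Line and angle limits are fixed and slack.

There are three equally likely scenarios, with player capacities
$$(2,1,3),\qquad(1,2,3),\qquad(1,1,2).$$
In real time, dispatch every player at capacity. Use the angles $\Theta=(-D/2,D/2)$, where $D$ is the demand. In the day-ahead market, take $x=(3/2,3/2,-3)$ and $\theta=(-3/2,3/2)$.

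Let $\zeta=(1+\varepsilon)/(1+2\varepsilon)$ in the first two scenarios and $\zeta=-1$ in the third. Listing the suppliers' components by scenario, set
$$\sigma_1=(1,-1,-1),\quad\sigma_2=(-1,1,-1),\quad\sigma_3=-\zeta,\quad\sigma^\theta=2\varepsilon\zeta\,(-1,1).$$
These form subgradients at the corrections. Conditions (4) and (5) hold with
$$\Pi=(3,\ 3+2\varepsilon\zeta),\qquad M=\Big(\frac13,\ \frac1{3+6\varepsilon}\Big).$$
The dispatch is therefore optimal. Supplier 1 has a nonzero correction in every scenario, so (6) gives $M_1=1/3$ for *all* optimal prices. This is exactly $\beta$.

The earlier theorem asserts $M_1\le0$ here, or $M_1\le2\varepsilon$ if the line is oriented the other way. Both bounds fail. Its stationarity condition for $\theta_n$ omits the balance equations of the neighbors of $n$. This replaces $L$ by its diagonal and so misses the constant vectors in the kernel of $L$.

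The bounds $-a_k\le M_{n(k)}\le b_k$ in that theorem remain valid. The small distortions in its main experiments are also consistent with Theorem 2: consumers there have incremental bids of $0.001$, which makes $\beta\le0.001$.

### 6.2. System II

Consider a star with a passive center $c$ and $K\ge2$ leaves. Each leaf has one player with $a_k=b_k=\Delta$. Each line points to the center and has the symmetric penalty $\varepsilon>0$. Angles are not penalized.

The two cuts around a leaf force its player and its line to have the same $q_e$. By (12), all leaves then have a common distortion $\mu$, and $M_c=(1+\varepsilon/\Delta)\mu$. The remaining cuts reduce to
$$1\le K\,\frac{\Delta-\mu}{2\Delta}\le K-1.$$
Theorems 3 and 4 give
$$\mathcal M^\star=(1-2/K)(\Delta+\varepsilon).$$
In comparison, $P$ allows $M_c=\Delta+\varepsilon$. With three leaves, selecting the prices cuts the worst case by a factor of three. For every $K\ge3$, raising the flow penalty strictly increases the unavoidable distortion.

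## 7. Conclusions and Future Work

When no penalized line is idle, $P$ is the set of distortions that a solver may return, and $P^\star$ is the smallest set that an ISO can guarantee. Over all network penalties, the least unavoidable distortion is the constant $\beta$, which depends only on the incremental bids. Zero penalties attain it, although an ISO may still want positive penalties to keep day-ahead flows close to real-time flows.

Several questions remain open. If angles are penalized and their limits must be fixed, $P^\star$ is still a guarantee and Theorem 2 holds in full, but we have not proved that $P^\star$ is minimal. We also do not know the complexity of the sharp bound on radial networks with angle penalties. Transmission losses and unit commitment are outside our analysis.
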